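\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title[Logarithmic Convexity of the Waiting Region]{Logarithmic Convexity of the Waiting Region in Multi-Factor Irreversible Investment under Drift Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A firm may pay a fixed cost to obtain the revenues of $d$ products whose prices are correlated geometric Brownian motions. The prices at which it invests are known to form a convex set. We prove that, under conditions on the drifts, the complementary waiting region is convex in logarithmic prices and the value of waiting is log-concave in them. For the perpetual problem this holds with any covariance matrix, singular or not, if all log-prices have nonnegative drift or if no expected price grows. With nonnegative correlations it also holds if growth is small relative to volatility and discounting. For a finite deadline, that is, for the American basket call, it holds if correlations are nonnegative and no expected price grows, and it fails near the deadline whenever two growth rates have opposite signs. Under each of these sufficient conditions, the optimal boundary is enclosed at each of its points between an arithmetic and a geometric mean. This gives a curvature bound whose constant is independent of the dimension and of the parameters, and is optimal up to a factor of two.
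\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the shape of the optimal rule for an irreversible investment with several sources of uncertainty. A firm chooses when to pay a fixed cost for the perpetual revenues of $d$ products. It solves the optimal stopping problem
\begin{equation}\label{intro}
V(x)=\sup_\tau \E\big[e^{-r\tau}F(X_\tau)\big],
\end{equation}
where $X$ is a $d$-dimensional geometric Brownian motion and the net present value $F$ is affine and increasing in the prices. Equivalently, the firm holds an American call on a basket.

For one factor the solution is explicit (McDonald and Siegel \cite{MS}, Dixit and Pindyck \cite{DP}). For several factors, Olsen and Stensland \cite{OS} and Hu and {\O}ksendal \cite{HO} proposed linear triggers in a closely related model, and Christensen and Irle \cite{CI} showed that these are optimal only in trivial cases. Compernolle et al.\ \cite{Co} studied \eqref{intro} with two products. Dammann and Ferrari \cite{DF}, whose paper is our starting point, characterized its trigger as a convex decreasing curve that uniquely solves a nonlinear integral equation (see also Christensen and Salminen \cite{CS}). The equation identifies the curve, but does not say how strongly it can bend. In economic terms, it does not say how well a high price of one product can make up for a low price of another.

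The literature on multi-asset options has the same gap. Convexity of the exercise region, studied by Broadie and Detemple \cite{BD} and Villeneuve \cite{Vi}, bounds the curvature from one side only. Laurence and Salsa \cite{LS} prove smoothness of the boundary by methods that use ellipticity and a fixed dimension. Without uniform ellipticity, De Angelis and Stabile \cite{DS} obtain Lipschitz boundaries for a class of stopping problems. In infinite dimension, Bolli and Ferrari \cite{BF} recently proved differentiability of the value function. Curvature results of a different kind are known for one asset: the boundary of the American put without dividends is convex in time (Ekstr\"om \cite{Ek}, Chen et al.\ \cite{CCJZ}), and this can fail with dividends \cite{CCC}.

We establish a second convexity property, opposite to the known one. Under any one of four conditions (A)--(D), \emph{the waiting region is convex in log-prices} and $V-F$ is a log-concave function of them (Theorems \ref{thm:logconcave} and \ref{thm:main}). The conditions are stated in Section \ref{sec:problem}. Conditions (A) and (B) concern the perpetual problem with arbitrary covariance. They ask that all log-prices have nonnegative drift, or that no expected price grows. Conditions (C) and (D) assume nonnegative correlations. They cover the perpetual problem with moderate growth, and finite deadlines without growth.

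As a consequence, every boundary point $\bar x$ with positive coordinates has weights $s_i\ge0$, summing to one, such that the firm should
\begin{equation}\label{amgm}
\text{invest if }\ \prod_i \Big(\frac{x_i}{\bar x_i}\Big)^{s_i}\ge1,
\qquad
\text{wait if }\ \sum_i s_i\,\frac{x_i}{\bar x_i}<1 .
\end{equation}
The second rule is the known convexity, and the first is new. Together they show that the boundary is of class $C^{1,1}$ in log-prices with constant one, in every dimension and without ellipticity. For the curve $b$ of \cite{DF} they give
\[
0\le b''\le |b'|\Big(\frac1x+\frac{|b'|}{b}\Big).
\]
The elasticity of substitution between the two prices along the trigger is therefore at least one. This bound cannot be improved by more than a factor of two (Proposition \ref{prop:sharp}). For finite deadlines a restriction on the drifts is necessary (Proposition \ref{prop:fail}). For the perpetual problem we have neither proved nor disproved convexity outside (A)--(C). Under (A) we also obtain a Brunn--Minkowski type inequality in the drifts and the discount rate (Theorem \ref{thm:BM}).

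Our proofs use the concavity maximum principles of Korevaar \cite{Ko} and Kennington \cite{Ke}, in the envelope form of Alvarez, Lasry and Lions \cite{ALL}. Case (A) adapts Kennington's cube-root argument, and the combination of solutions of different equations used by Borell \cite{Bo} and Salani \cite{Sa}, to a free boundary and a source that changes sign. In cases (B)--(D) the structural hypothesis of these principles fails for $\log(V-F)$. The main new ingredient is a gradient inequality (Proposition \ref{prop:gradient}), which confines the relevant contact points to a convex set on which the missing concavity holds. Under (B) it comes from comparing the optimal rule with the same rule applied twice in succession.

Section \ref{sec:problem} sets up the problem, and Section \ref{sec:bench} treats two benchmarks. Sections \ref{sec:value} and \ref{sec:boundary} deal with the value function and the boundary. Section \ref{sec:statics} contains the comparative statics and Section \ref{sec:conclusion} concludes. Two proofs are deferred to the appendices.

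\section{The Irreversible Investment Problem}\label{sec:problem}

Let $W$ be a $d$-dimensional Brownian motion with its augmented filtration. Let $\alpha\in\R^d$, and let $\Sigma$ be a symmetric positive semidefinite matrix. The prices are $X^i_t=x_iY^i_t$, where $x_i>0$ and
\[
Y^i_t=\exp\big(\mu_it+(\Sigma^{1/2}W_t)_i\big),\qquad \mu_i:=\alpha_i-\tfrac12\Sigma_{ii}.
\]
Thus $\alpha_i$ is the growth rate of the expected price and $\mu_i$ is the drift of the log-price. The following \textbf{standing assumption} concerns the discount rate $r$.

\begin{assumption}\label{ass}
We have $r>0$ and $\delta_i:=r-\alpha_i>0$ for all $i$.
\end{assumption}

With quantities $Q_i>0$ and cost $I>0$, the net present value is $\sum_iQ_ix_i/\delta_i-I$. A change of units only translates the log-prices. We may therefore take $Q_i=1$ and $rI=1$, so that $F(x)=\sum_ix_i/\delta_i-1/r$.

For a deadline $T\in[0,\infty]$, let $\mathcal T_T$ be the set of stopping times with values in $[0,T]\cup\{\infty\}$, and set
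\[
V_T(x):=\sup_{\tau\in\mathcal T_T}\E\big[e^{-r\tau}F(X_\tau)\big].
\]
Discounted quantities are understood to vanish on $\{\tau=\infty\}$. For $T<\infty$ this is an American basket call with interest rate $r$ and dividend yields $\delta_i$. The model of \cite{DF} has $d=2$, $T=\infty$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\sigma_2^2)$.

We write $z=\log x$, $Z=\log X$ and $\one=(1,\dots,1)$. Functions of vectors and inequalities between vectors are taken coordinatewise. Define the annuities
\[
a_0(\tau):=\E\int_0^\tau e^{-rt}dt,\qquad a_i(\tau):=\E\int_0^\tau e^{-rt}Y^i_t\,dt,\quad 1\le i\le d.
\]
By the strong Markov property,
\begin{equation}\label{annuity}
\E[e^{-r\tau}]=1-ra_0(\tau),\qquad \E[e^{-r\tau}Y^i_\tau]=1-\delta_ia_i(\tau).
\end{equation}
With $f(z):=1-\sum_ie^{z_i}$, the \emph{value of waiting} is therefore
\begin{equation}\label{u}
u_T(z):=V_T(x)-F(x)=\sup_{\tau\in\mathcal T_T}\Big\{a_0(\tau)-\sum_ix_ia_i(\tau)\Big\}
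=\sup_{\tau\in\mathcal T_T}\E\int_0^\tau e^{-rt}f(Z_t)\,dt .
\end{equation}
The \emph{waiting region}, in log-prices, is $\C_T:=\{z\in\R^d:u_T(z)>0\}$. We often omit the subscript when $T=\infty$.

Our positive results hold under any one of the following conditions.
\begin{enumerate}
\item[(A)] $T=\infty$ and $\mu_i\ge0$ for all $i$.
\item[(B)] $T=\infty$ and $\alpha_i\le0$ for all $i$.
\item[(C)] $T=\infty$, all $\Sigma_{ij}\ge0$, $\bar\alpha:=\max_i\alpha_i>0$, and
\[
4\bar\alpha\,\langle s,\alpha\rangle\le(2r-\bar\alpha)\,\langle s,\Sigma s\rangle\quad\text{for every probability vector }s.
\]
\item[(D)] $T<\infty$, all $\Sigma_{ij}\ge0$, and $\alpha_i\le0$ for all $i$.
\end{enumerate}

\begin{remark}
Condition (A) holds, for example, for the parameters of Figure 3 in \cite{DF}. Conditions (B) and (D) include calls on baskets of futures, where $\alpha=0$. Condition (C) allows growth rates of both signs. For two independent products with a common growth rate at most $2r/5$ and any common volatility, the perpetual problem satisfies one of (A)--(C).
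\end{remark}

\section{Two Benchmark Problems}\label{sec:bench}

The first benchmark is the perpetual problem with one product of positive volatility. Its value of waiting, as a function of the price, is
\begin{equation}\label{oneproduct}
U(x)=Ax^{\beta_1}-x/\delta_1+1/r\quad\text{for }x<x^*,\qquad U(x)=0\quad\text{for }x\ge x^*.
\end{equation}
Here $\beta_1>1$, and the constants $A$ and $x^*$ are determined by $U(x^*)=U'(x^*)=0$; see \cite{DP,DF}. Moreover, $U>0$ on $(0,x^*)$. The power function in \eqref{oneproduct} also gives a bound in the general problem.

\begin{lemma}\label{lem:bounded}
There is $c_0>0$ such that $a_i(\tau)\ge c_0a_0(\tau)$ for all $i$ and $\tau$. Hence $\C_T\subset(-\infty,M]^d$ for all $T$, where $M:=-\log c_0$.
\end{lemma}

\begin{proof}
By Assumption \ref{ass}, there is $\beta>1$ such that every $e^{-rt}(Y^i_t)^\beta$ is a supermartingale. The inequality $y\le y^\beta/\beta+1-1/\beta$ and \eqref{annuity} give $\delta_ia_i\ge(1-1/\beta)ra_0$. The second claim follows from \eqref{u}.
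\end{proof}

The second benchmark is the now-or-never problem $T=0$, for which
\begin{equation}\label{u0}
u_0(z)=\Big(\frac1r-\sum_i\frac{e^{z_i}}{\delta_i}\Big)^+ .
\end{equation}
This is the positive part of a concave function. It is therefore \emph{log-concave}, meaning that
\[
u_0(z^\lambda)\ge u_0(z^0)^{1-\lambda}u_0(z^1)^\lambda,\qquad z^\lambda:=(1-\lambda)z^0+\lambda z^1,
\]
for all $z^0,z^1\in\R^d$ and $\lambda\in(0,1)$. We now ask whether this property survives the option to wait.

\section{On the Value Function}\label{sec:value}

Let $\LL:=\frac12\tr(\Sigma D^2)+\langle\mu,\nabla\rangle$ be the generator of $Z$, and write $|p|_\Sigma^2:=\langle p,\Sigma p\rangle$. By \eqref{u}, we have $0\le u_S\le u_T\le1/r$ for $S\le T$. Also, $u_T$ is nonincreasing in each coordinate and convex as a function of $x=e^z$.

We use the following standard facts of optimal stopping theory (Peskir and Shiryaev \cite[Chapters I and III]{PS}). In the perpetual problem, $S=\infty$ is fixed and $\partial_S$ is omitted.
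\begin{enumerate}
\item[(i)] The function $u_\infty$ is continuous, and so is $(S,z)\mapsto u_S(z)$ on $[0,\infty)\times\R^d$.
\item[(ii)] The process $e^{-rt}u_{T-t}(Z_t)+\int_0^te^{-rt'}f(Z_{t'})\,dt'$, $t\le T$, is a supermartingale. It is a martingale up to the optimal stopping time
\[
\tau^*:=\inf\{t\le T:u_{T-t}(Z_t)=0\},\qquad\inf\emptyset:=\infty .
\]
\item[(iii)] If $\Sigma$ is invertible, then $u_S(z)$ is smooth on the set where $S>0$ and $u_S(z)>0$. On that set, $(-\partial_S+\LL-r)u_S+f=0$.
\end{enumerate}
It\^o's formula and (ii) give the supersolution property:
\begin{enumerate}
\item[(iv)] Let $S>0$, and let $\psi$ be smooth with $\psi(S,z)=u_S(z)$. Suppose that $\psi(S',z')\le u_{S'}(z')$ for all $(S',z')$ near $(S,z)$ with $S'\le S$. Then $(-\partial_S+\LL-r)\psi+f\le0$ at $(S,z)$.
\end{enumerate}

\begin{remark}\label{rem:approx}
Replace $\Sigma$ by $\Sigma+\eps\,\mathrm{Id}$, keeping $\mu$ fixed under (A) and $\alpha$ fixed under (B)--(D). For small $\eps$ this preserves the condition and Assumption \ref{ass}. By \eqref{u}, it changes $u_T(z)$ by at most $\sum_ix_i\int_0^\infty e^{-rt}\E|Y^{i,\eps}_t-Y^i_t|\,dt$, which tends to zero with $\eps$. It therefore suffices to prove concavity inequalities for invertible $\Sigma$.
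\end{remark}

\subsection*{A Gradient Inequality}
Let $\Sigma$ be invertible, $T>0$ and $z\in\C_T$. Write $a_i=a_i(z)$ for the annuities of the stopping time $\tau^*$ that is optimal at $z$. By \eqref{u}, the function $z'\mapsto a_0-\sum_ie^{z_i'}a_i$, with these coefficients frozen, touches $u_T$ from below at $z$. Hence
\begin{equation}\label{envelope}
\partial_iu_T=-x_ia_i,\qquad u_T-\sum_i\partial_iu_T=a_0,\qquad \sum_ix_ia_i\le a_0 .
\end{equation}

\begin{lemma}\label{lem:girsanov}
If all $\Sigma_{ij}\ge0$, then $a_i\le\kappa a_0$ for all $i$, where $\kappa:=r/(r-\max_j\alpha_j^+)$.
\end{lemma}

\begin{proof}
Under the measure with density $e^{-\alpha_it}Y^i_t$, the process $Z$ acquires on $[0,t]$ the additional drift $(\Sigma_{ji})_j\ge0$. The event $\{\tau^*>t\}$ is decreasing in the path of $Z$, because each $u_S$ is nonincreasing. Thus $\E[Y^i_t;\tau^*>t]\le e^{\alpha_it}\PP(\tau^*>t)$. With $\delta:=r/\kappa\le r$, integration gives
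\[
a_i\le\frac{1-\E [e^{-\delta\tau^*}]}{\delta}\le\frac{1-\E [e^{-r\tau^*}]}{\delta}=\kappa a_0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:gradient}
Let $\Sigma$ be invertible and $T>0$, and assume (B), (C) or (D). Then $\sum_ix_ia_i^2\le a_0^2$ on $\C_T$. Equivalently, the vector $c:=-\nabla\log u_T(z)\ge0$ satisfies
\begin{equation}\label{gradient}
\sum_ic_i^2e^{-z_i}\le\Big(1+\sum_ic_i\Big)^2,\qquad z\in\C_T .
\end{equation}
\end{proposition}

\begin{proof}
The equivalence follows from \eqref{envelope}. Under (D) we have $\kappa=1$, so Lemma \ref{lem:girsanov} gives $\sum_ix_ia_i^2\le a_0\sum_ix_ia_i\le a_0^2$.

Assume (B). Regard $\tau^*$ as a functional of the Brownian path, and apply it a second time to the increments after $\tau^*$:
\[
\tau_2:=\tau^*+\tau^*(W_{\tau^*+\,\cdot}-W_{\tau^*}),\qquad\text{with }\tau_2:=\infty\text{ on }\{\tau^*=\infty\}.
\]
This is a stopping time. The strong Markov property and \eqref{annuity} give
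\[
a_0(\tau_2)=a_0+(1-ra_0)a_0,\qquad a_i(\tau_2)=a_i+(1-\delta_ia_i)a_i .
\]
The payoff of $\tau_2$ in \eqref{u} is thus $2u(z)-ra_0^2+\sum_i\delta_ix_ia_i^2$, and it cannot exceed $u(z)$. Hence
\[
\sum_i\delta_ix_ia_i^2\le ra_0^2-u(z).
\]
Since $\delta_i\ge r$, the claim follows. Case (C) is proved in Appendix \ref{app:C}.
\end{proof}

\subsection*{Log-Concavity of the Value of Waiting}
The equation for $w=\log u_T$ contains the term $e^{-w}f(z)$, which is not concave in $(w,z)$. The next lemma shows that it is concave along a tangent plane of $w$ wherever \eqref{gradient} holds.

\begin{lemma}\label{lem:concave}
Let $\ell$ be an affine function with gradient $-c$, where $c\ge0$. Then the set
\[
K_c:=\Big\{z\in\R^d:\sum_ic_i^2e^{-z_i}\le\Big(1+\sum_ic_i\Big)^2\Big\}
\]
is convex, and $e^{-\ell}f$ is concave on $K_c$.
\end{lemma}

\begin{proof}
The set $K_c$ is a sublevel set of a convex function. Let $\xi\in\R^d$ and $k:=\langle c,\xi\rangle$. The second derivative in the direction $\xi$ is
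\[
\partial^2_\xi(e^{-\ell}f)=e^{-\ell}\Big(k^2-\sum_ie^{z_i}(\xi_i+k)^2\Big).
\]
Since $(1+\sum_ic_i)k=\sum_ic_i(\xi_i+k)$, the Cauchy--Schwarz inequality gives
\[
\Big(1+\sum_ic_i\Big)^2k^2\le\Big(\sum_ic_i^2e^{-z_i}\Big)\Big(\sum_ie^{z_i}(\xi_i+k)^2\Big).
\]
Hence the second derivative is nonpositive on $K_c$.
\end{proof}

\begin{theorem}\label{thm:logconcave}
Under any one of (A)--(D), the function $u_T$ is log-concave on $\R^d$. Under (A), moreover, $u^{1/3}$ is concave on $\C$.
\end{theorem}

\begin{proof}
Under (A), both claims follow from Theorem \ref{thm:BM} with equal parameters. Its proof, in Appendix \ref{app:BM}, does not use the present theorem.

Assume (B), (C) or (D). By Remark \ref{rem:approx} we may take $\Sigma$ invertible. Let $\chi(z):=(1+|z|^2)^{1/2}$, whose first and second derivatives are bounded. For $\eps>0$ put
\[
\Phi(S,\lambda,z^0,z^1):=u_S(z^0)^{1-\lambda}u_S(z^1)^\lambda-u_S(z^\lambda)-\eps\chi(z^\lambda).
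\]
Here $\lambda\in(0,1)$ and $z^0,z^1\in\R^d$. The variable $S$ ranges over $[0,T]$ under (D), and $S=\infty$ otherwise. Let $m:=\sup\Phi$. It suffices to show that
\begin{equation}\label{goal}
rm\le\eps\sup|\LL\chi|,
\end{equation}
and then to let $\eps\downarrow0$. We may assume $m>0$.

\emph{Step 1: the supremum is attained.} Take a maximizing sequence with $\Phi>0$. Along it, $z^\lambda$ is bounded because $u_S\le1/r$. Also $z^0,z^1\le M\one$ by Lemma \ref{lem:bounded}. Suppose that $\lambda\to0$ along a subsequence. Then
\[
z^0\ge\frac{z^\lambda-\lambda M\one}{1-\lambda}=z^\lambda+o(1).
\]
Monotonicity and continuity of $u_S$ give
\[
u_S(z^0)^{1-\lambda}u_S(z^1)^\lambda\le u_S(z^0)+\lambda/r\le u_S(z^\lambda)+o(1),
\]
which contradicts $m>0$. The case $\lambda\to1$ is symmetric. Thus $\lambda$ stays away from $0$ and $1$, so $z^0$ and $z^1$ are bounded and a maximizer $(S,\lambda,z^0,z^1)$ exists. At this point $z^0,z^1\in\C_S$. Moreover $S>0$, because \eqref{u0} is log-concave.

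\emph{Step 2: a common tangent plane.} Put $w:=\log u_S$ and $\xi:=z^1-z^0$, so that $z^0=z^\lambda-\lambda\xi$ and $z^1=z^\lambda+(1-\lambda)\xi$. Vary $\xi$ and $\lambda$ while holding the point $z^\lambda$ fixed. The first-order conditions are
\[
\nabla w(z^0)=\nabla w(z^1)=:-c,\qquad w(z^1)-w(z^0)=-\langle c,\xi\rangle .
\]
Hence one affine function $\ell$, with gradient $-c$, agrees with $w$ at both points. By Proposition \ref{prop:gradient}, both points belong to $K_c$. Writing $\lambda_0:=1-\lambda$ and $\lambda_1:=\lambda$, we obtain from Lemma \ref{lem:concave} that
\begin{equation}\label{jensen}
(e^{-\ell}f)(z^\lambda)\ge\sum_{j=0}^1\lambda_j(e^{-\ell}f)(z^j).
\end{equation}

\emph{Step 3: comparison.} For $(S',h)$ near $(S,0)$, define the smooth function
\[
\varphi(S',z^\lambda+h):=\sum_{j=0}^1\lambda_j\log u_{S'}(z^j+h).
\]
At $(S,z^\lambda)$ we have $\varphi=\ell$ and $\nabla\varphi=-c$. By (iii), at $z^0$ and at $z^1$,
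\[
(-\partial_S+\LL)\log u_S+\tfrac12|c|_\Sigma^2-r+e^{-\ell}f=0 .
\]
Average these two equations with weights $\lambda_0,\lambda_1$ and use \eqref{jensen}. At $(S,z^\lambda)$ this gives
\[
(-\partial_S+\LL-r)e^\varphi+f=e^\varphi\Big((-\partial_S+\LL)\varphi+\tfrac12|c|_\Sigma^2-r+e^{-\ell}f\Big)\ge0 .
\]
By the definition of $m$, the function $\psi:=e^\varphi-\eps\chi-m$ satisfies the hypothesis of (iv) at $(S,z^\lambda)$. Therefore $-\eps\LL\chi+r(\eps\chi+m)\le0$ at that point, and \eqref{goal} follows.
\end{proof}

\section{On the Optimal Boundary}\label{sec:boundary}

We describe the boundary by an index of Gittins type (cf.\ Karatzas \cite{Ka}, Bank and El Karoui \cite{BE}):
\begin{equation}\label{index}
\nu_T(x):=\inf\Big\{\sum_ix_i\frac{a_i(\tau)}{a_0(\tau)}:\ \tau\in\mathcal T_T,\ a_0(\tau)>0\Big\}.
\end{equation}
This function is concave, nondecreasing and positively homogeneous. By Lemma \ref{lem:bounded}, $\nu_T(x)\ge c_0\sum_ix_i$. By \eqref{u},
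\[
\C_T=\{z:\nu_T(e^z)<1\}.
\]
In the original units, the firm invests as soon as the index of its revenue flows $(Q_ix_i)_i$ reaches $rI$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume one of (A)--(D). Then $\C_T$ is convex, and $N(z):=\log\nu_T(e^z)$ is a convex differentiable function. Its gradient $s(z):=\nabla N(z)$ is a probability vector, and for all $z,h\in\R^d$,
\begin{equation}\label{sandwich}
\sum_is_i(z)h_i\ \le\ N(z+h)-N(z)\ \le\ \log\sum_is_i(z)e^{h_i}.
\end{equation}
In particular, \eqref{amgm} holds at every boundary point, and
\begin{equation}\label{C11}
\sum_i|s_i(z)-s_i(z')|\le\max_i|z_i-z_i'|,\qquad z,z'\in\R^d .
\end{equation}
\end{theorem}

\begin{proof}
The set $\C_T$ is convex by Theorem \ref{thm:logconcave}. Homogeneity gives $N(z+t\one)=N(z)+t$. If $N(z^j)<t_j$ for $j=0,1$, then $z^j-t_j\one\in\C_T$. Hence $N(z^\lambda)<(1-\lambda)t_0+\lambda t_1$, and $N$ is convex.

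Let $p$ be a supergradient of $\nu_T$ at $x=e^z$. By monotonicity and homogeneity, $p\ge0$, $\langle p,x\rangle=\nu_T(x)$ and $\nu_T\le\langle p,\cdot\rangle$. Thus $s_i:=p_ix_i/\nu_T(x)$ defines a probability vector for which the upper bound in \eqref{sandwich} holds. That bound is differentiable in $h$, with value $0$ and gradient $s$ at $h=0$. So $s$ is the only subgradient of the convex function $N$ at $z$. This proves differentiability and the lower bound.

By Hoeffding's lemma, the upper bound in \eqref{sandwich} is at most $\langle s(z),h\rangle+\frac12|h|_\infty^2$. Estimate $N(z'+h)$ from below using the base point $z$, and from above using $z'$. Do the same for $N(z-h)$ with the roles of $z$ and $z'$ exchanged. With $\Delta:=s(z)-s(z')$, the sum of the two inequalities is
\[
2\langle\Delta,h\rangle-|h|_\infty^2\le\langle\Delta,z-z'\rangle .
\]
Maximizing over $h$ gives $|\Delta|_1^2\le|\Delta|_1|z-z'|_\infty$, which is \eqref{C11}.
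\end{proof}

For $d=2$, let $b(x):=\inf\{y>0:\nu_T(x,y)\ge1\}$ be the investment trigger, as in \cite{DF}.

\begin{corollary}\label{cor:two}
Let $d=2$ and assume one of (A)--(D). On the interval $\{x>0:b(x)>0\}$, the function $b$ has a locally Lipschitz derivative $b'<0$, and $\log b$ is a concave function of $\log x$. Almost everywhere on this interval,
\begin{equation}\label{curv}
0\le b''(x)\le|b'(x)|\Big(\frac1x+\frac{|b'(x)|}{b(x)}\Big).
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{C11}, $\nu_T$ has a locally Lipschitz gradient in the open quadrant. By \eqref{index} and Lemma \ref{lem:bounded}, its partial derivatives are at least $c_0$. The implicit function theorem gives the regularity of $b$ and the sign of $b'$. Concavity of $\nu_T$ gives $b''\ge0$. Convexity of $\C_T$ means that $t\mapsto\log b(e^t)$ is concave, and differentiating this function twice gives the upper bound.
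\end{proof}

\subsection*{Sharpness of the Results}
Both examples below use the following criterion for immediate investment. It is a version of the usual nondegeneracy estimate for obstacle problems, and needs none of (A)--(D).

\begin{lemma}\label{lem:barrier}
Let $B$ be the closed ball with centre $z$ and radius $\rho$, and suppose that $f\le-\gamma<0$ on $B$. If $T<\infty$, suppose also that $u_0=0$ on $B$. If
\[
(\tr\Sigma+2\rho|\mu|)\sup_Bu_T\le\gamma\rho^2,
\]
then $u_T(z)=0$.
\end{lemma}

\begin{proof}
The function $\psi(z'):=\rho^{-2}|z'-z|^2\sup_Bu_T$ satisfies $(\LL-r)\psi\le\gamma$ on $B$. Let $\theta$ be the minimum of $\tau^*$ and the hitting time of $\partial B$. Then $\theta\le T$, and $u_{T-\theta}(Z_\theta)\le\psi(Z_\theta)$ on $\{\theta<\infty\}$. By (ii) and Dynkin's formula,
\[
u_T(z)\le\E\Big[e^{-r\theta}\psi(Z_\theta)-\gamma\int_0^\theta e^{-rt}dt\Big]\le\psi(z)=0.\qedhere
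\]
\end{proof}

\begin{proposition}\label{prop:sharp}
Let $0<k<1/2$. There is a model with two independent prices, satisfying (B), in which \eqref{curv} fails if its right-hand side is multiplied by $k$.
\end{proposition}

\begin{proof}
Fix $r,\sigma_1,\sigma_2>0$ and $\alpha_1=0$, and let $\alpha_2=-n$. Write the prices as $(x,\delta_2\xi)$. Let $u^n(x,\xi)$ and $b_n$ be the value of waiting and the trigger, and recall $U$ from \eqref{oneproduct}. Since $\delta_2a_2\le1$, we have $u^n\ge(U(x)-\xi)^+$.

For the reverse bound, note that the martingale $G_t:=e^{nt}Y^2_t$ does not depend on $n$. For any $\tau$ and any $h>0$,
\begin{align*}
a_0(\tau)-xa_1(\tau)&\le U(x)\PP(\tau>h)+h+\E|U(X^1_h)-U(x)|,\\
\delta_2a_2(\tau)=1-\E[e^{-\delta_2\tau}G_\tau]&\ge\PP(\tau>h)-\E|G_h-1|-e^{-\delta_2h}.
\end{align*}
Letting first $n\to\infty$ and then $h\downarrow0$ shows that $u^n\to(U(x)-\xi)^+$ locally uniformly.

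Suppose that $\xi>U(x)$. Take a ball of small fixed radius around the corresponding log-price vector. On this ball $u^n\to0$ uniformly, and $-f$ is at least a positive multiple of $n$ for large $n$. Since $|\mu|=O(n)$, Lemma \ref{lem:barrier} gives $u^n(x,\xi)=0$ for large $n$. Hence $b_n/\delta_2\to U$ on $(0,x^*)$.

The inequality \eqref{curv} with the factor $k$ says that $|b'|(x/b)^k$ is nondecreasing. Equivalently, $b^{1-k}$ is a concave function of $x^{1-k}$. If this held for all $b_n$, it would hold for $U$ on $(0,x^*)$. But $U^{1-k}=O((x^*-x)^{2-2k})$ with $2-2k>1$, and a positive concave function cannot vanish faster than linearly at an endpoint.
\end{proof}

\begin{proposition}\label{prop:fail}
Suppose that $\alpha_i<0<\alpha_j$ for some $i,j$. Then, for any $\Sigma$, the set $\C_T$ is nonconvex for all sufficiently small $T>0$.
\end{proposition}

\begin{proof}
Put $g(z):=1-\sum_k(r/\delta_k)e^{z_k}$. Using $\tau=\infty$ and small constant $\tau$ in \eqref{u}, we see that
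\[
\C_T\supset\{f>0\}\cup\{g>0\}\qquad\text{for every }T>0 .
\]
Since $r/\delta_i<1<r/\delta_j$, there is $z^*$ with $f(z^*)=g(z^*)=0$. The vectors $-\nabla f(z^*)$ and $-\nabla g(z^*)$ are distinct probability vectors, so they are linearly independent. We can therefore choose a small $\xi$ with $f(z^*+\xi)>0$ and $g(z^*-\xi)>0$.

For small $\eta>0$, the point $z:=z^*+\eta\one$ still satisfies $f(z+\xi)>0$ and $g(z-\xi)>0$. Thus $z\pm\xi\in\C_T$ for all $T>0$. On a small closed ball around $z$, both $f$ and $g$ are negative. On this ball $u_0=0$, and $u_T\to0$ uniformly as $T\downarrow0$ by (i). Lemma \ref{lem:barrier} gives $z\notin\C_T$ for small $T$.
\end{proof}

In particular, suppose that correlations are nonnegative and some growth rate is negative. Then $\C_T$ is convex for every finite $T$ if and only if no growth rate is positive. Under (C) with growth rates of both signs, the waiting region is nonconvex for short deadlines, although it is convex in the perpetual problem.

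\section{Comparative Statics Analysis}\label{sec:statics}

The comparative statics of \cite{DF} concern monotonicity in the parameters. Under (A) we can add a concavity statement, jointly in the prices, the drifts and the discount rate.

Fix $\Sigma$ and $\lambda\in(0,1)$. Let $(\mu^0,r_0)$ and $(\mu^1,r_1)$ satisfy Assumption \ref{ass} and (A). Define $(\mu^\lambda,r_\lambda)$ by
\begin{equation}\label{means}
\frac1{\mu^\lambda_i}=\frac{1-\lambda}{\mu_i^0}+\frac{\lambda}{\mu_i^1},\qquad
\frac1{\sqrt{r_\lambda}}=\frac{1-\lambda}{\sqrt{r_0}}+\frac{\lambda}{\sqrt{r_1}},
\end{equation}
with $\mu_i^\lambda:=0$ if $\mu_i^0\mu_i^1=0$. The number $r_\lambda$ is at least the weighted harmonic mean of $r_0$ and $r_1$, and harmonic means are superadditive. Hence $r_\lambda>\mu_i^\lambda+\Sigma_{ii}/2$, so Assumption \ref{ass} holds for the intermediate parameters. We mark the three problems by superscripts, each normalized as in \eqref{u}. The next theorem is proved in Appendix \ref{app:BM}.

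\begin{theorem}\label{thm:BM}
In this setting, for all $z^0\in\C^0$ and $z^1\in\C^1$,
\[
u^\lambda(z^\lambda)^{1/3}\ge(1-\lambda)\,u^0(z^0)^{1/3}+\lambda\,u^1(z^1)^{1/3}.
\]
In particular, $\C^\lambda\supset(1-\lambda)\C^0+\lambda\C^1$.
\end{theorem}

The ratio $H(x):=\sum_ix_i/\nu(x)$ is the \emph{hurdle} for the revenue mix $x$. The firm invests once its total revenue flow is at least $H(x)$ times the interest $rI$ on the cost.

\begin{corollary}
Let $T=\infty$, and fix $\Sigma$ and $x$. On the set of parameters with $\mu_i>0$ for all $i$ that satisfy Assumption \ref{ass}, $\log H(x)$ is a concave function of $(1/\mu_1,\dots,1/\mu_d,r^{-1/2})$.
\end{corollary}

\begin{proof}
If $\log\nu^j(x)<t_j$ for $j=0,1$, then $\log x-t_j\one\in\C^j$. Theorem \ref{thm:BM} gives $\log\nu^\lambda(x)<(1-\lambda)t_0+\lambda t_1$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Under each of (A)--(D), the investment boundary is convex in two opposite senses. The investment region is convex in prices, and the waiting region is convex in log-prices. One boundary point and its normal therefore give, through \eqref{amgm}, global inner and outer approximations of the investment region that agree to first order. These bounds hold for any number of products and contain no unknown constants. They can be used to test numerical solutions of the integral equation in \cite{DF}.

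Two questions remain open. The first is whether the perpetual waiting region is convex in log-prices under Assumption \ref{ass} alone. Our conditions exclude, for instance, a nearly riskless growing price combined with a declining one. The counterexample of Proposition \ref{prop:fail} does not settle this case, because it relies on the deadline. The second is the best constant in \eqref{curv} under (A)--(D), which we have placed between $1/2$ and $1$.

\appendix

\section{Proof of Proposition \ref{prop:gradient} under (C)}\label{app:C}

Here $T=\infty$, $\Sigma$ is invertible, and $\kappa=r/(r-\bar\alpha)>1$.

\emph{Step 1: the annuities.} We first check that $u\in C^1(\R^d)$. Suppose that the convex function $x\mapsto u(\log x)$ had two distinct subgradients $p,p'$ at some $x=e^z$. Since $\Sigma$ is invertible, there would be $\gamma>0$ such that, for small $t$,
\[
\E [u(Z_t)]-u(z)\ge\E\big[\max\{\langle p,X_t-x\rangle,\langle p',X_t-x\rangle\}\big]\ge\gamma\sqrt t .
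\]
But by (ii) the left-hand side is at most a constant times $t$. So this convex function is differentiable everywhere, and hence $C^1$.

By \eqref{envelope}, the functions $a_0,\dots,a_d$, extended by zero outside $\C$, are therefore continuous. They are smooth in $\C$. They are nonincreasing in $z$, because $\tau^*$ is. Differentiating the equation in (iii) and the identities \eqref{envelope}, we obtain in $\C$
\begin{equation}\label{aeq}
(\LL-r)(x_ia_i)=-x_i,\qquad(\LL-r)a_0=-1,\qquad\nabla a_0=\sum_ix_i\nabla a_i .
\end{equation}

\emph{Step 2: a differential inequality.} The function $\Lambda:=(\sum_ix_ia_i^2)^{1/2}$ is bounded and continuous, and it vanishes outside $\C$. In $\C$, define the probability vector $s_i:=x_ia_i^2/\Lambda^2$ and the vector
\[
B:=-\Lambda^{-1}\sum_ix_ia_i\nabla a_i .
\]
Then $\nabla\Lambda=\frac12\Lambda s-B$, and $|B|_\Sigma^2\le\sum_ix_i|\nabla a_i|_\Sigma^2$ by the Cauchy--Schwarz inequality.

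Apply the chain rule to $(x_ia_i)^2/x_i$, and use \eqref{aeq} and $\LL x_i=\alpha_ix_i$. This gives
\[
\LL(x_ia_i^2)=(2r-\alpha_i)x_ia_i^2-2x_ia_i+x_i|\nabla a_i|^2_\Sigma .
\]
Since $\LL(\Lambda^2)=2\Lambda\LL\Lambda+|\nabla\Lambda|_\Sigma^2$ and $\sum_ix_ia_i\le a_0$, it follows that
\begin{align}
2\Lambda(\LL-r)\Lambda&\ge|B|_\Sigma^2-|\nabla\Lambda|^2_\Sigma-\Lambda^2\langle s,\alpha\rangle-2a_0\notag\\
&=\Lambda^2\big(\tfrac14|s|^2_\Sigma-\langle s,\alpha\rangle\big)-\Lambda\langle\Sigma s,\nabla\Lambda\rangle-2a_0 .\label{Lambda}
\end{align}

\emph{Step 3: the maximum principle.} Let $\chi(z)=(1+|z|^2)^{1/2}$ and $\eps>0$. Suppose that $\Lambda-a_0-\eps\chi$ has a positive supremum. It is attained at a point of $\C$ where $\Lambda>a_0$, and we work at that point. Below, $C$ denotes constants that depend only on $r,\alpha,\Sigma$.

Lemma \ref{lem:girsanov} gives $a_i\le\kappa\Lambda$. Since $\nabla a_i\le0$, \eqref{aeq} yields $B\le-\kappa\nabla a_0$. The first-order condition is $\nabla a_0=\nabla\Lambda-\eps\nabla\chi$. Hence
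\[
\tfrac12\Lambda s=B+\nabla\Lambda\le-(\kappa-1)\nabla\Lambda+C\eps\one .
\]
Take the scalar product with $\Sigma s\ge0$ and insert the result in \eqref{Lambda}. The coefficient of $\Lambda^2|s|^2_\Sigma$ becomes
\[
\frac14+\frac1{2(\kappa-1)}=\frac{2r-\bar\alpha}{4\bar\alpha}.
\]
By (C), we conclude that
\[
(\LL-r)\Lambda\ge-\frac{a_0}{\Lambda}-C\eps\ge(\LL-r)a_0-C\eps .
\]
At the maximum we also have $\LL(\Lambda-a_0)\le C\eps$. Hence $r(\Lambda-a_0)\le C\eps$ there, and so $\Lambda-a_0\le\eps\chi+C\eps$ everywhere. Letting $\eps\downarrow0$ gives $\Lambda\le a_0$. \qed

\section{Proof of Theorem \ref{thm:BM}}\label{app:BM}

By Remark \ref{rem:approx} we may assume that $\Sigma$ is invertible.

\emph{Step 1: growth away from the boundary.} In any perpetual problem, for $z\in\overline\C$ and $0<\eta<1/2$,
\begin{equation}\label{growth}
u\big(z+\log(1-2\eta)\one\big)\ge\eta^2/r .
\end{equation}
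To see this, put $x=e^z$, so that $\nu(x)\le1$. Let $X$ start from $(1-\eta)x$, with optimal time $\tau^*$. The index $\nu$ is an infimum of linear functions with nonnegative coefficients, and each $e^{-rt}X^i_t$ is a supermartingale. Therefore
\[
\E [e^{-r\tau^*}]\le\E[e^{-r\tau^*}\nu(X_{\tau^*})]\le\nu((1-\eta)x)\le1-\eta .
\]
Thus $a_0(\tau^*)\ge\eta/r$. Optimality also gives $(1-\eta)\sum_ix_ia_i(\tau^*)\le a_0(\tau^*)$. The payoff of $\tau^*$ in \eqref{u} at the prices $(1-2\eta)x$ is therefore at least $\eta\,a_0(\tau^*)$, which proves \eqref{growth}.

\emph{Step 2: an interior maximum.} Put $\lambda_0:=1-\lambda$, $\lambda_1:=\lambda$ and $v^j:=(u^j)^{1/3}$. With $\chi$ as before and $\eps>0$, let $m$ be the supremum over $\overline{\C^0}\times\overline{\C^1}$ of
\[
\big(\lambda_0v^0(z^0)+\lambda_1v^1(z^1)\big)^3-u^\lambda(z^\lambda)-\eps\chi(z^\lambda).
\]
It suffices to prove that $r_\lambda m\le\eps\sup|\LL^\lambda\chi|$, and we may assume $m>0$. Along a maximizing sequence, $z^\lambda$ is bounded and $z^0,z^1$ are bounded above. So a maximizer $(z^0,z^1)$ exists.

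At least one of the numbers $v_j:=v^j(z^j)$ is positive, say $v_1$. Suppose that $v_0=0$. Move $z^0$ by $\log(1-2\eta)\one$, and move $z^1$ so that $z^\lambda$ is unchanged. By \eqref{growth}, $v_0$ increases by at least $(\eta^2/r_0)^{1/3}$, while $v_1$ changes by $O(\eta)$. This contradicts maximality for small $\eta$. Hence both $v_j$ are positive, and the first-order condition gives
\[
\nabla v^0(z^0)=\nabla v^1(z^1)=:p\le0 .
\]

\emph{Step 3: comparison.} Let $\bar v:=\lambda_0v_0+\lambda_1v_1$, and for small $h$ define
\[
\varphi(z^\lambda+h):=\sum_{j=0}^1\lambda_jv^j\Big(z^j+\frac{v_j}{\bar v}h\Big).
\]
At $z^\lambda$ we have $\varphi=\bar v$, $\nabla\varphi=p$ and $\bar v^2D^2\varphi=\sum_j\lambda_jv_j^2D^2v^j(z^j)$. By (iii), for $j=0,1$,
\begin{equation}\label{veq}
\tfrac32v_j^2\tr\big(\Sigma D^2v^j(z^j)\big)+3v_j|p|_\Sigma^2+3v_j^2\langle\mu^j,p\rangle-r_jv_j^3+f(z^j)=0 .
\end{equation}
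The functions $(v,t)\mapsto v^2/t$ and $(v,t)\mapsto v^3/t^2$ are convex on $(0,\infty)^2$. By \eqref{means}, therefore,
\[
\bar v^2\mu^\lambda\le\sum_j\lambda_jv_j^2\mu^j,\qquad r_\lambda\bar v^3\le\sum_j\lambda_jr_jv_j^3 .
\]
Average \eqref{veq} with weights $\lambda_j$, and use these inequalities, $p\le0$ and the concavity of $f$. The result is
\[
(\LL^\lambda-r_\lambda)(\varphi^3)+f\ge0\qquad\text{at }z^\lambda .
\]
The function $\varphi^3-\eps\chi-m$ touches $u^\lambda$ from below at $z^\lambda$. Hence (iv) gives $r_\lambda m\le\eps\LL^\lambda\chi(z^\lambda)$, as required. \qed

\begin{thebibliography}{99}

\bibitem{ALL} Alvarez, O., Lasry, J.-M. and Lions, P.-L., Convex Viscosity Solutions and State Constraints. {\itshape Journal de Math\'ematiques Pures et Appliqu\'ees}, 1997, {\bfseries 76}, 265--288.

\bibitem{BE} Bank, P. and El Karoui, N., A Stochastic Representation Theorem with Applications to Optimization and Obstacle Problems. {\itshape The Annals of Probability}, 2004, {\bfseries 32}, 1030--1067.

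\bibitem{BF} Bolli, G. and Ferrari, G., Continuous Differentiability of the Value Function for Infinite-Dimensional Finite-Horizon Optimal Stopping and Related Variational Inequalities, 2026. arXiv:2607.03318.

\bibitem{Bo} Borell, C., Diffusion Equations and Geometric Inequalities. {\itshape Potential Analysis}, 2000, {\bfseries 12}, 49--71.

\bibitem{BD} Broadie, M. and Detemple, J., The Valuation of American Options on Multiple Assets. {\itshape Mathematical Finance}, 1997, {\bfseries 7}, 241--286.

\bibitem{CCJZ} Chen, X., Chadam, J., Jiang, L. and Zheng, W., Convexity of the Exercise Boundary of the American Put Option on a Zero Dividend Asset. {\itshape Mathematical Finance}, 2008, {\bfseries 18}, 185--197.

\bibitem{CCC} Chen, X., Cheng, H. and Chadam, J., Nonconvexity of the Optimal Exercise Boundary for an American Put Option on a Dividend-Paying Asset. {\itshape Mathematical Finance}, 2013, {\bfseries 23}, 169--185.

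\bibitem{CI} Christensen, S. and Irle, A., A Harmonic Function Technique for the Optimal Stopping of Diffusions. {\itshape Stochastics}, 2011, {\bfseries 83}, 347--363.

\bibitem{CS} Christensen, S. and Salminen, P., Multidimensional Investment Problem. {\itshape Mathematics and Financial Economics}, 2018, {\bfseries 12}, 75--95.

\bibitem{Co} Compernolle, T., Huisman, K., Kort, P., Lavrutich, M., Nunes, C. and Thijssen, J.J.J., Investment Decisions with Two-Factor Uncertainty. {\itshape CentER Discussion Paper}, 2018, {\bfseries 2018-003}.

\bibitem{DF} Dammann, F. and Ferrari, G., On an Irreversible Investment Problem with Two-Factor Uncertainty, 2021. arXiv:2103.08258.

\bibitem{DS} De Angelis, T. and Stabile, G., On Lipschitz Continuous Optimal Stopping Boundaries. {\itshape SIAM Journal on Control and Optimization}, 2019, {\bfseries 57}, 402--436.

\bibitem{DP} Dixit, A.K. and Pindyck, R.S., {\itshape Investment under Uncertainty}, 1994 (Princeton University Press: Princeton).

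\bibitem{Ek} Ekstr\"om, E., Convexity of the Optimal Stopping Boundary for the American Put Option. {\itshape Journal of Mathematical Analysis and Applications}, 2004, {\bfseries 299}, 147--156.

\bibitem{HO} Hu, Y. and {\O}ksendal, B., Optimal Time to Invest when the Price Processes are Geometric Brownian Motions. {\itshape Finance and Stochastics}, 1998, {\bfseries 2}, 295--310.

\bibitem{Ka} Karatzas, I., Gittins Indices in the Dynamic Allocation Problem for Diffusion Processes. {\itshape The Annals of Probability}, 1984, {\bfseries 12}, 173--192.

\bibitem{Ke} Kennington, A.U., Power Concavity and Boundary Value Problems. {\itshape Indiana University Mathematics Journal}, 1985, {\bfseries 34}, 687--704.

\bibitem{Ko} Korevaar, N.J., Convex Solutions to Nonlinear Elliptic and Parabolic Boundary Value Problems. {\itshape Indiana University Mathematics Journal}, 1983, {\bfseries 32}, 603--614.

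\bibitem{LS} Laurence, P. and Salsa, S., Regularity of the Free Boundary of an American Option on Several Assets. {\itshape Communications on Pure and Applied Mathematics}, 2009, {\bfseries 62}, 969--994.

\bibitem{MS} McDonald, R. and Siegel, D., The Value of Waiting to Invest. {\itshape The Quarterly Journal of Economics}, 1986, {\bfseries 101}, 707--728.

\bibitem{OS} Olsen, T.E. and Stensland, G., On Optimal Timing of Investment when Cost Components are Additive and Follow Geometric Diffusions. {\itshape Journal of Economic Dynamics and Control}, 1992, {\bfseries 16}, 39--51.

\bibitem{PS} Peskir, G. and Shiryaev, A.N., {\itshape Optimal Stopping and Free-Boundary Problems}, 2006 (Birkh\"auser: Basel).

\bibitem{Sa} Salani, P., Combination and Mean Width Rearrangements of Solutions to Elliptic Equations in Convex Sets. {\itshape Annales de l'Institut Henri Poincar\'e C}, 2015, {\bfseries 32}, 763--783.

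\bibitem{Vi} Villeneuve, S., Exercise Regions of American Options on Several Assets. {\itshape Finance and Stochastics}, 1999, {\bfseries 3}, 295--322.

\end{thebibliography}

\end{document}
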